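# Time Fairness in Networks of Online Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one online knapsack, a single random price is both time-fair and optimally competitive. We ask whether fairness remains affordable when the knapsacks are the vertices of a network, each item consumes capacity along a path, and an item may fill a constant fraction of a knapsack. The best known competitive ratios in this setting were polynomial in the network size, even without fairness. On every undirected network with $N$ vertices, we obtain ratio $\operatorname{polylog}(N)\cdot(1+\ln(U/L))$ for items of weight at most $1/16$ and value density in $[L,U]$. The algorithm posts one price. While the demand at that price is feasible, it admits every willing customer with exactly the same probability. In particular, the online vertex-disjoint paths problem has a polylogarithmic competitive ratio with constant congestion.

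## 1 Introduction

In the online knapsack problem (OKP), a provider sells a limited resource to customers who arrive one by one. The classical algorithms raise the price as the resource fills, so identical customers are treated differently according to when they arrive. Lechowicz et al. [1] formalized *time fairness* for OKP and measured its cost. Their model has one resource and very small items. The cloud systems that motivate it often have neither.

**Example 1.1.** *A provider runs a network of servers. Each job must be relayed from an entry point to a machine able to run it, and it occupies a share of every server on its route. That share may be several percent, however large the network is. The provider wants to post one price and to give late jobs the same chance as early ones.*

Here the first obstacle precedes fairness. Logarithmic ratios for online routing require each server to hold $\Omega(\log N)$ jobs. With constant capacity, even the known dynamic pricing rules lose a polynomial factor.

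**Precursors to this work.** Zhou, Chakrabarty and Lukose [2] gave the optimal random threshold for OKP, and Lechowicz et al. [1] observed its fairness. Sun et al. [3] extended static pricing to online assignment. For networks, Awerbuch, Azar and Plotkin [4] obtained a logarithmic ratio with logarithmic capacities. With capacity $c$, exponential prices give only $N^{O(1/c)}$ [5]. Offline, polylogarithmic approximations with constant congestion are known for edge capacities [6, 7] and vertex capacities [8]. Those algorithms choose their routing structure after seeing all requests. Appendix A discusses further related work.

**Our contributions.** We extend conditional time fairness to networks (Def. 3.2). We then give a fair algorithm with a polylogarithmic ratio for weights up to $1/16$ (Thm. 4.1). To our knowledge, no subpolynomial ratio was known for any constant vertex capacity, fair or not.

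There are two technical contributions. One is an online rounding theorem that gives each path in a low-congestion stream an inverse-polylogarithmic chance of service, with constant congestion (Thm. 4.2). The other is a construction that serves many overlapping well-connected sets with constant *total* congestion (Thm. 4.3).

## 2 Problem & Preliminaries

**Problem formulation.** An undirected graph $G$ with $N$ vertices is known in advance. Each vertex is a knapsack of capacity 1. Item $j$ has a weight $w_j$, a value $v_j$, a set of allowed sources and a set of allowed targets. On its arrival, the algorithm either rejects it or irrevocably assigns it a source–target path. An accepted item uses $w_j$ at every vertex of its path.

OKP is the case $N=1$. Larger integer capacities are modeled by twin vertices, so that $N$ is the total capacity. Edge capacities are modeled by the line graph.

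**Competitive analysis.** $\mathrm{OPT}$ is the fractional offline optimum, which may accept items in part and split them among paths. An algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/c$ on every sequence fixed in advance. Running time is not restricted.

**Assumptions and additional notation.** Densities $v_j/w_j$ lie in a known interval $[L,U]$. We may assume $N$ is large, by adding isolated vertices. *Polylog* means $(\log N)^{O(1)}$, and *w.h.p.* means with failure probability $N^{-\omega(1)}$.

The *congestion* of a family of vertex sets is the largest number of them containing one vertex. The set of edges leaving $S$ is $\partial S$. The set of vertices outside $S$ with a neighbor in $S$ is $\mathcal N(S)$.

**Existing results.** Ratios $\Omega(\log N)$ [4] and $1+\ln(U/L)$ [2] are unavoidable even for tiny items. If weights may exceed $1/2$, every randomized algorithm has ratio $N^{\Omega(1)}$ [9]. For constant weights, polynomial lower bounds also hold for deterministic algorithms [4], and against the fractional optimum in directed graphs [10]. With vertex capacities, oblivious routing can lose a factor $\Omega(\sqrt N)$ [11].

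## 3 Time Fairness

The fair rule for one knapsack draws a price $\phi$. It then accepts every *willing* item, meaning one of density at least $\phi$, that fits. This rule fails in networks.

**Observation 3.1.** *For any price distribution, this rule has ratio at least $N$ on a path.*

*Proof.* Give all items density $L$. Send end-to-end items of total weight 1, followed by single-vertex items of total weight 1 at each vertex. The rule earns at most $L$, while $\mathrm{OPT}=NL$. ∎

Some willing items that fit must therefore be refused. We require that this rationing ignore arrival times.

**Definition 3.2 (Feasibility-conditional time-independent fairness, FTIF).** An algorithm is FTIF with rate $p$ if it draws one price $\phi$ in advance and behaves as follows, conditional on $\phi$.

- It rejects all unwilling items.
- It accepts a willing item $j$ with probability exactly $p$ whenever the willing items up to and including $j$ can all be routed fractionally.

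For $N=1$, the condition says that there is still room for $j$, as in the conditional fairness of [1]. On a feasible instance, an item of density $x$ is accepted with probability $p\Pr[\phi\le x]$, whatever its position, weight or endpoints.

## 4 Online Fair Algorithms

We state the results with proof sketches here. Full proofs are in Appendices B–D.

**Theorem 4.1.** *On every undirected network, for items of weight at most $1/16$, there is an FTIF algorithm with rate $p=1/\mathrm{polylog}$ and competitive ratio at most*
$$\frac{3}{2p}\bigl(1+\ln(U/L)\bigr).$$
*The same guarantee holds for its revenue when accepted items pay $\phi$ per unit of weight.*

### 4.1 From fair pricing to online rounding

Exponential costs let us book willing items on paths that overfill each knapsack by a factor $O(\log N)$. It remains to give every booked item a chance of real service.

**Theorem 4.2 (Online rounding).** *Let $K$ be polylog. For every undirected graph there is a randomized online algorithm with the following property. Given any fixed sequence of paths with congestion at most $K$, it accepts each path with probability at least $1/\mathrm{polylog}$ and immediately connects its endpoints. The routes it uses always have congestion at most 16.*

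### 4.2 A fabric built in advance

The first ingredient is prepared before any arrival. Put $\kappa=\lceil\log^3N\rceil$.

**Theorem 4.3 (Fabric).** *Let $\Delta$ be polylog. Let $G'$ be an $N$-vertex graph of maximum degree at most $\Delta$. Suppose at most $N$ vertex sets $T_i$ satisfy*
$$\sum_i\min\{|T_i\cap S|,|T_i\setminus S|\}\le\Delta|\partial S|\quad\text{for all }S.\tag{1}$$
*Call a pair $(i,x)$ with $x\in T_i$ a terminal. For some polylog $P$, the following objects exist.*

- *There are $N^{O(1)}$ abstract **thin** and **thick nodes**.*
- *There are vertex sets called **lanes**, one per thin node and $\kappa$ per thick node, with total congestion at most 13.*
- *All but $P$ terminals of each $T_i$ are designated **good**. Each good terminal $a$ has an access set $\mathrm{acc}(a)$ of thin nodes and a random set $M_a$ of thick nodes.*

*They have these properties.*

*(a) Each access set has at most $P$ nodes, and each thin node lies in at most $P$ access sets.*

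*(b) Each thick node $u$ satisfies $\sum_a\Pr[u\in M_a]\le P$.*

*(c) For good terminals $a,a'$ of the same $T_i$, the sets $M_a,M_{a'}$ can be coupled so that the following always holds. Take the lanes of $\mathrm{acc}(a)\cup\mathrm{acc}(a')$, and any one lane of each node in $M_a\cup M_{a'}$. Their union contains a path from $a$ to $a'$.*

*Proof sketch.* Group the large sets into classes that no small cut separates. For one class, we embed a highly edge-connected graph and route the lanes in it. Superimposing the classes would add their congestions. Before inserting a class, we therefore spread out all earlier lanes that enter its territory and reconnect them through one crossbar.

### 4.3 Stock helps

Recursive separators give a hierarchy of depth $h=O(\log N)$. The fabric can bypass the part of a path between its first and last visits to a separator. Two parts remain, however, and recursion can leave $2^h$ pieces. The number of ways to collide with other requests may thus double at every level.

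*Proof sketch of Theorem 4.2.* A piece joining two separators can be replaced by any other connection between them. We use earlier pieces as templates to build a stock of such connections. Each piece is then replaced by a stock item, by a reserved cluster, or by a fixed connection followed by just *one* smaller piece. Building a stock item therefore needs only polylogarithmically many new resources. Production rates grow by a factor $1+O(1/h)$ per level, and this margin keeps the stock from running out.

## 5 Conclusion

One price and equal admission chances are compatible with a polylogarithmic ratio in every undirected network of knapsacks, even for items of constant size. The result is asymptotic. Its exponent is large, and we do not claim a polynomial-time implementation. It would be useful to find the best exponent, and to close the gap between weight $1/16$ and the barrier at $1/2$.

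## Appendix A: Related Work

Our separator hierarchy is the vertex expander hierarchy used by Long, Pettie and Saranurak [12]. Contracting well-linked sets with small boundary follows Andrews [13] and Chuzhoy [6]. Our hubs adapt the critical clusters of Chalermsook et al. [14]. Lemma C.2 adapts an argument of Reed and Wood [15], with the tree grouping of Chekuri, Khanna and Shepherd [16]. Guessing a depth is the classify-and-select method of [17]. Appendix B uses the exponential costs of [4, 18].

Besides the Chernoff, martingale Chernoff, McDiarmid and Cheeger inequalities, we use the following results. Here $n$ bounds the size of the graph.

**(T1) Flows and cuts.**

- Demands satisfying the edge-cut condition can be routed fractionally with edge congestion $O(\log n)$ [19].
- Suppose $|A\cap B|\ge\min\{|T\cap A|,|T\cap B|\}$ for every separation $(A,B)$. Then all pairs in $T$ can simultaneously exchange $1/|T|$ units with vertex congestion $O(\log n)$ [20].
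- In a graph of conductance $\psi$, all edges can simultaneously spread one unit each evenly over all edges, with congestion and path length $O(\psi^{-1}\log n)$ [21].

**(T2) Cut counting [22].** A weighted graph with minimum cut $c>0$ has $n^{O(a)}$ cuts of value at most $ac$. Hence independent edge sampling keeps every cut within a factor 2 of its mean w.h.p., provided all these means are at least $\log^2n$.

**(T3) Rao–Zhou [23].** In an $\Omega(\log^5n)$-edge-connected graph, the flow relaxation of maximum edge-disjoint paths has polylogarithmic integrality gap. Parallel edges and shared endpoints are handled by replacing each vertex with a large clique.

**(T4) Clique minors [24].** For an absolute constant $C$, average degree $Ct^2$ forces a $K_{2t}$ minor.

**(T5) Local lemma.** Consider events determined by independent variables. Suppose that, for each event, it and the events sharing a variable with it have total probability at most $1/4$. Then some outcome avoids all the events.

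## Appendix B: Proof of Theorem 4.1

Following [2], draw $\phi\in[L,U]$ with $\Pr[\phi\le x]=\frac{1+\ln(x/L)}{1+\ln(U/L)}$. Then
$$\mathbb E[\phi\mathbf 1_{\phi\le x}]=\frac{x}{1+\ln(U/L)}.\tag{2}$$

**Booking.** Fix $\phi$. Let $z_v$ be the weight booked at $v$, and give $v$ the cost $y_v=(5/4)^{z_v}$. Book a willing item on its cheapest path if that path costs at most $2N$. Loads then stay below some $K_0=O(\log N)$. Booking weight $w$ at cost $c$ raises $\Phi=\sum_vy_v$ by at most $wc/4$.

Suppose the willing items so far are fractionally feasible. Comparing each booked path with the item's fractional routing, at the current costs, gives $\Phi-N\le\Phi/4$. So every path costs less than $2N$, and all these items are booked.

In general, let $W$ be the final booked weight. Then $\Phi-N\le NW/2$. Every path of an unbooked willing item has $\sum_v(y_v-1)>N$. A fractional solution therefore carries at most $(\Phi-N)/N\le W/2$ weight of such items. So $W$ is at least $2/3$ of the weight of willing items in $\mathrm{OPT}$.

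**Serving.** Call an item *light* if $w_j\le1/\log^2N$, and *heavy* otherwise. Toss a fair coin to decide which kind to serve.

- Sample each booked light item with probability $1/(10K_0)$, and accept it if it fits on its booked path. By Chernoff, the other sampled items fill at most half of each knapsack w.h.p.
- The booked heavy paths have congestion at most $K_0\log^2N$. Apply Theorem 4.2 to them. Since $w_j\le1/16$, capacities are respected.

Each booked item is now accepted with some probability $p_j\ge p=1/\mathrm{polylog}$. The number $p_j$ is determined by $\phi$ and the arrivals so far. Run this procedure as a simulation, and confirm each simulated acceptance with probability $p/p_j$.

Every booked item is then accepted with probability exactly $p$, which proves FTIF. Given $\phi$, the expected revenue is $p\phi W$. By (2), the overall expected revenue is at least $\frac23p\,\mathrm{OPT}/(1+\ln(U/L))$. Accepted value is at least revenue. ∎

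## Appendix C: Proof of Theorem 4.3

### C.1 Three lemmas

Call $T$ *$a$-linked*, for $a\ge1$, if $\min\{|T\cap S|,|T\setminus S|\}\le a|\partial S|$ for all $S$. In the first two lemmas the graph has maximum degree at most $\Delta$.

**Lemma C.1.** *If $T$ is $a$-linked and $|T|>3a\Delta|Z|$, then after deleting $Z$ one component contains all but $a\Delta|Z|$ vertices of $T$.*

We call this component the *bulk*.

*Proof.* Put $m=a\Delta|Z|$. Every union of components contains at most $m$ or at least $|T|-m$ vertices of $T$. If every component contained at most $m$, some union would contain between $m+1$ and $2m$. ∎

**Lemma C.2 (Crossbar).** *There is an absolute constant $c$ with the following property. If $t\ge2$, $T$ is $a$-linked and $|T|\ge(ta\Delta)^c$, then there are $t$ connected, pairwise intersecting sets of congestion at most 2. Each contains its own **root** in $T$, and the roots are distinct.*

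*Proof.* Let $s=C't^6$, where $C'$ is a large constant. From a spanning tree of the component containing $T$, cut $2t$ disjoint subtrees, each with more than $2a\Delta s$ vertices of $T$. By Lemma C.1 and Menger's theorem, the $T$-vertices of any two subtrees are joined by a family of $s$ disjoint paths.

Suppose the bipartite intersection graph of two families has at least $Ct^2s$ edges. By (T4) it has a $K_{2t}$ minor. For each branch set, take the union of its paths.

Otherwise choose a random path from each family. Two chosen paths meet with probability at most $Ct^2/s$, so some choice is pairwise disjoint. Add each chosen path to one of its two subtrees.

Both cases give $2t$ connected, pairwise intersecting sets of congestion at most 2, each meeting $T$. At least $t$ of them can be given distinct roots. ∎

**Lemma C.3.** *There is a polylog $M$ with the following property. Let $H$ be an $M$-edge-connected multigraph of size $N^{O(1)}$. If at most $|\partial_HS|/M$ unit demands cross each cut $S$, then all the demands have edge-disjoint paths.*

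*Proof.* Split the edges at random into $J=\lfloor\sqrt M\rfloor$ layers. By (T2), we may assume that each layer retains a $1/(2J)$ fraction of every cut. By (T1), each layer routes all demands fractionally. By (T3), each layer in turn routes a $1/\mathrm{polylog}$ fraction of the remaining demands, and this fraction does not depend on $M$. For large $M$, no demand remains. ∎

### C.2 One class

By (1), each $T_i$ lies in one component of $G'$, so we may assume $G'$ is connected. Fix a sufficiently large polylog $\lambda$, and then a sufficiently large polylog $\Lambda$.

Sets with $|T_i|<\Lambda$ get no good terminals. Two remaining sets are in the same *class* if every cut of at most $\lambda$ edges has their majorities on the same side. Choose a *leader* $T$ in each class.

**Lemma C.4.** *For the sets of one class, Theorem 4.3 holds with all terminals good and with congestion 5.*

*Proof.* **Step 1: parts.** Put $a_0=9\ln\lambda$. Call a set $X$ *admissible* if:

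- $|\partial X|\le\lambda$;
- $X$ contains less than half of $T$;
- each bipartition of $X$ is crossed by at least $k/a_0$ edges, where $k$ is the smaller of the two sides' counts of edges in $\partial X$.

Admissible sets are connected, and singletons are admissible. Take a partition into admissible *parts* with the fewest crossing edges. Contract the parts to obtain a multigraph $\Gamma$ with edge set $E$. By (1), each part contains at most $\Delta\lambda$ terminals of the class, and $|E|\ge|T|/(2\Delta)>\lambda$.

We claim that every cut of $\Gamma$ with $d\le\lambda$ edges has a side of volume at most $2d$. Take the side containing less than half of $T$, and split it repeatedly along bipartitions that violate the third condition. No piece ever has more than $d$ boundary edges.

Let $f(x)=x(1+\ln x/\ln\lambda)$, and consider the sum of $f(|\partial X|)$ over the pieces. In a split, dividing the old boundary saves at least $k\ln2/\ln\lambda$. The new edges cost less than $6k/a_0$, since $f'\le3$. So the sum never increases, and the final pieces have total boundary at most $f(d)\le2d$. Minimality of the partition gives the claim.

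For $F\subseteq E$, let $m(F)=\sum_v\min\{\deg_Fv,\deg_{E\setminus F}v\}$. Let $S$ be the set of vertices at which $F$ has the majority. Then
$$|\partial S|\le m(F),\qquad 2|F|\le\mathrm{vol}(S)+m(F),\qquad 2|E\setminus F|\le\mathrm{vol}(\bar S)+m(F).$$
Together with the claim, this gives
$$m(F)\ge\min\{\lambda,\tfrac23|F|,\tfrac23|E\setminus F|\}.\tag{3}$$

**Step 2: rows.** Let $\gamma>0$ be a small absolute constant. We divide each part into connected *rows*. Each row is given a connected superset within its part, called its *rail*.

A part with fewer than $\lambda^{1-\gamma}$ boundary edges is a single row and is its own rail. In any other part, cut a spanning tree into rows, each incident with between $\lambda^{1-\gamma}$ and $O(\Delta\lambda^{1-\gamma})$ boundary edges. There are at most $\lambda^\gamma$ rows.

The endpoints of the boundary edges are $a_0$-linked within the part. Lemma C.2 therefore gives a crossbar there with $\lceil\lambda^{2\gamma}\rceil$ sets. After fewer than $\lambda^\gamma$ vertices are deleted, the bulk contains some root and every untouched row. By Menger's theorem, the rows have disjoint paths to distinct roots. The rail of a row consists of the row, its path and the corresponding crossbar set.

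Rails have congestion at most 4, and rails in the same part intersect. Each row meets at most $q=\lambda^{1-\gamma/2}$ edges of $E$. Call two rows *adjacent* if they lie in the same part or are joined by an edge. A connected set of rows then has a connected union of rails.

**Step 3: hubs.** Let $\psi=1/(C\log N)$, with $C$ large. Take a maximal family of edge-disjoint subgraphs of $\Gamma$, each with at least $\lambda/2$ edges and conductance at least $\psi$. Let $J$ be the set of uncovered edges.

Consider any $F\subseteq J$. Repeatedly deleting sparse cuts leaves vertex-disjoint subgraphs of conductance at least $\psi$ that contain $7/8$ of $F$. By maximality, each has fewer than $\lambda/2$ edges. The function $m$ is additive over vertex-disjoint edge sets, and changes by at most 2 per edge. So (3) gives
$$m(F)\ge\tfrac7{12}|F|-\tfrac14|F|=|F|/3.$$

Now walk on edges, choosing at each step a random endpoint and then a random edge there. This walk is symmetric and positive semidefinite. From a uniform edge of any nonempty $F\subseteq J$, it leaves $F$ with probability at least $m(F)/(4|F|)\ge1/12$. By Cheeger's inequality, its restriction to $J$ has norm $1-\Omega(1)$.

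Start an independent walk at every edge. W.h.p. each walk reaches a covered edge within $\log^2N$ steps, and each edge is visited by $O(\log^2N)$ walks. Fix such an outcome. Assign each edge to the first subgraph its walk reaches. This partitions $E$ into *hubs*, each with at least $\lambda/2$ edges.

Using (T1), extend each walk to a uniformly random endpoint of a uniformly random edge of its subgraph. We obtain a random walk $R_e$ starting with $e$, whose final vertex has a distribution depending only on the hub. There is a polylog $\ell$, *independent of $\lambda$*, such that
$$|R_e|\le\ell,\qquad\sum_e\Pr[g\in R_e]\le\ell\quad\text{for all }g\in E.\tag{4}$$

**Step 4: links.** For each vertex $v$ of $\Gamma$ and each pair of edges at $v$, create a *link* of weight $1/\deg v$ with these two edges as its *ends*. For each edge, also create a link of weight 1 with that edge as its only end. We call the latter a *stub*.

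The two-ended links form a weighted graph on the hubs. For a union $F$ of hubs, its cut has weight at least $m(F)/2$. By (3), every cut has weight at least $\lambda/6$.

The *base* of a link is the set of rows containing endpoints of its ends. Its *leg* at an end $e$ is the base together with the rows containing endpoints of edges of $R_e$. Both are connected sets of rows.

For a link $x$ and a row $r$, let $\mu_x(r)$ be the expected number of legs of $x$ that contain $r$. Write $\omega_x$ for the weight of $x$. By (4), we have $\sum_r\mu_x(r)=O(\ell)$ and $\sum_y\omega_y\mu_y(r)=O(\ell q)$. Hence, for a constant $C_1$,
$$\sum_y\omega_y\langle\mu_x,\mu_y\rangle\le C_1\ell^2q.$$

Put $\tau=1/(\kappa\log^2N)$ and $\nu=\tau/(2C_1\ell^2q)$. Distinct links *conflict* if their inner product exceeds $\tau$. Choose a conflict-free set $I$ with probability proportional to $\prod_{x\in I}\nu\omega_x$.

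Conditional on all other links, $x$ is present with probability at most $\nu\omega_x$. These bounds sum to at most $1/2$ over the links that conflict with any given link. Hence $\Pr[x\in I]\ge\nu\omega_x/4$.

The same argument applies if the weights on a set $X$ of links are multiplied by $e^{-s}$. Integrating the derivative of the log partition function over $s\in[0,1]$ gives $\mathbb E\,e^{-|I\cap X|}\le e^{-\nu\omega(X)/7}$. Therefore
$$\Pr\bigl[|I\cap X|\le\nu\omega(X)/14\bigr]\le e^{-\nu\omega(X)/14}.$$

By the choice of $\lambda$, the quantity $\nu\lambda=\lambda^{\gamma/2}/\mathrm{polylog}$ is as large a polylog as we wish. We can thus fix $I$ with three properties.

1. Every hub cut of weight $w$ contains at least $\nu w/14$ links of $I$.
2. Every hub $Q$ has at least $\nu|Q|/14$ stubs in $I$.
3. Every $x\in I$ satisfies $\sum_{y\in I\setminus\{x\}}\langle\mu_x,\mu_y\rangle=o(1/\kappa)$.

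The first two follow from the tail bound and (T2). For the third, dominate $I$ by an independent sample. The sum over nonconflicting links then has terms at most $\tau$ and mean at most $\tau/2$, so Chernoff applies.

**Step 5: joining links.** Let $\mathcal Z$ be any graph on $I$ of degree $O(\kappa)$ in which adjacent links have ends in a common hub. We claim that there are disjoint connected sets of rows, one containing each base, that are adjacent whenever their links are.

For each edge $xy$ of $\mathcal Z$, sample a leg of $x$ and a leg of $y$, coupled to end in the same part. Do this independently for different edges. Treat each base as a further, constant variable.

For two distinct variables, the bad event is that they contain intersecting sets belonging to different links. Independent legs or bases of $x$ and $y$ intersect with probability at most $\langle\mu_x,\mu_y\rangle$. By property 3, the bad events involving one variable have total probability $o(1)$. So (T5) avoids them all.

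The only remaining overlaps between different links involve the two legs of one edge $xy$. Give $y$ its whole leg. Delete those rows from the leg of $x$, and give $x$ the component containing its base. These two sets are adjacent, which proves the claim.

**Step 6: the nodes.** Put $\sigma=\nu/(100\kappa M)$. Independently sample each link $x$ between distinct hubs with probability $\sigma\omega_x$, and call the sampled links *trunks*. By (T2), we may assume that a hub cut of weight $w$ has between $\sigma w/2$ and $2\sigma w$ trunks.

By property 1 and Lemma C.3, each trunk can be given $\kappa$ paths of links in $I$ between its two hubs, with no link used twice. These paths are its *copies*.

In each hub $Q$, create $\lceil\sigma|Q|\rceil$ *stations*. By property 2, each station can be given $\kappa+1$ stubs of its own. One is its *port*, and the others are its copies.

The thick nodes are the trunks and stations. In each hub, place a constant-degree expander on its stations and incident trunks. Apply Step 5 to join:

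- consecutive links of each trunk copy;
- all copies of neighboring thick nodes, using their end links in that hub;
- each port to all copies of its station.

The lane of a copy or port is the union of the rails of its rows. The thin nodes are the ports and the parts, and each part is its own lane. The congestion is at most $4+1=5$.

Distribute the edges of each hub evenly among its stations. Each part $v$ picks an incident edge $e(v)$ and uses the station of that edge. Couple $R_{e(v)}$ with the walk from the edge of that station's port, so that they end together. The access set of every terminal in $v$ consists of the port and the parts on these two walks. By (4) and Chernoff, some choice of walks satisfies (a).

Finally, let each terminal of $T_i$ send one unit from its station, spread evenly over the stations of the terminals of $T_i$. For a union $F$ of hubs, put $S=\{v:e(v)\in F\}$. Every edge of $\partial S$ has an endpoint that contributes to $m(F)$, so $|\partial S|\le\lambda m(F)$. By (1), at most $2\Delta\lambda m(F)$ demand crosses this hub cut. The cut has at least $\sigma m(F)/4$ trunks.

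By (T1), the demands can be routed with polylog load on each trunk. Each station serves polylog terminals, so the expanders complete the routing with polylog load on every thick node.

Let $M_a$ be a random flow path from the station of $a$ to the station of a uniform terminal of $T_i$. This gives (b). Using the same uniform terminal for $a$ and $a'$ gives (c). ∎

### C.3 All classes

**Ordering the classes.** Among any collection of classes, one can be separated from all the others by a cut of at most $\lambda\log_2N$ edges. To find it, separate two classes, keep the side with fewer remaining classes, and repeat. Then intersect the sides kept.

Place this class last, and order the others recursively. Each class now has a side $S$ with $|\partial S|\le\lambda\log_2N$ that contains the majority of each of its sets and a minority of every earlier set. By (1), $S$ contains at most $\Delta|\partial S|$ earlier terminals.

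We insert the classes in this order, maintaining congestion 13 and property (c). Consider the next class, with leader $T$. Every separator and crossbar below has a polylog size bound that is independent of $\Lambda$. Hence Lemmas C.1 and C.2 apply to $T$.

Remove from $S$ the earlier terminals and the endpoints of $\partial S$. Among the subsets of the remainder that contain most of $T$, choose $R$ with $Z=\mathcal N(R)$ smallest. Minimality gives:

$(*)$ If $|X|<|Z|$, then some vertex of $Z\setminus X$ is adjacent to the bulk of $G'-(X\cup Z)$.

Otherwise that bulk would be a better choice of $R$.

**Spreading the earlier lanes.** If $Z=\emptyset$, put $Y=R$ and skip this step. Otherwise send 13 units of flow from each vertex of $Z$, through $R$, to $T$. Let each vertex of $T$ absorb at most $\epsilon_0=52|Z|/|T|$. By $(*)$ and the max-flow min-cut theorem, this is possible with vertex loads at most 13. Choose such a flow whose loads, sorted in decreasing order, are lexicographically smallest.

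At most a quarter of $T$ is saturated. No flow passes beyond an unsaturated vertex of $T$, since stopping some of it there would be an improvement. Unsaturated vertices therefore have load below 1.

Let $Y$ be the set of vertices of $R$ joined to an unsaturated vertex of $T$ by a path whose loads are all below 1. Then $Y$ contains most of $T$, and every vertex of $\mathcal N(Y)$ has load at least 1.

No flow path contains two vertices of $\mathcal N(Y)$. Otherwise we could divert a little flow into $Y$ at the first of them. That would lower a load of at least 1 and raise only loads below 1. It follows that $|\mathcal N(Y)|\le13|Z|$.

**Linking to a crossbar.** Choose $Y'\subseteq Y$ containing most of $T$, with $Z'=\mathcal N(Y')\subseteq Y$ as small as possible. Removing from $Y$ the neighbors of $\mathcal N(Y)$ shows that $|Z'|\le13\Delta|Z|$. The analogue of $(*)$ holds for $Z'$.

Declare good the terminals of this class that lie in $Y'$. For each set of the class, the majority lies in $Y'$ or is cut off by $Z'$. We treat the second possibility at the end of the proof. For a set whose majority lies in $Y'$, all but polylog terminals are good, by (1).

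Take a large crossbar for $T$. Discard the sets that meet $Z'$ or are rooted outside $Y'$, and divide the rest into two halves. There are two families of paths.

1. There are 13 paths from each vertex of $Z$, through $R$, to distinct roots in the first half. Their congestion is at most 13, and at most 1 on $Y$.
2. There are 5 paths from each vertex of $Z'$, through $Y'$, to distinct roots in the second half. Their congestion is at most 5.

The second family exists by $(*)$ and flow integrality. For the first, consider a cut of capacity below $13|Z|$. At least one unit of our fractional flow avoids its vertices. Since $\epsilon_0$ is tiny, the vertices of $T$ outside the bulk absorb less than one unit. So some flow reaches the bulk, which contains an uncut root. The cut therefore does not separate $Z$ from the roots.

**Changing the lanes.** Delete $R$ from every earlier lane. For each vertex of $Z$ in the lane, add one path of the first family, together with its crossbar set. Build the new class's lanes by Lemma C.4 and restrict them to $Y'\cup Z'$. Extend them in the same way at $Z'$, using the second family.

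Outside $Y$, the congestion is at most 13. Inside $Y$, it is at most $1+5+5+2=13$.

Earlier terminals lie outside $R$. A path between two of them can replace the portion between its first and last visits to $Z$ by two intersecting crossbar sets. So (c) is preserved. The same argument with $Z'$ proves (c) for the new good terminals.

**Sets cut off by $Z'$.** The separator $Z'$ may be larger than the threshold $\lambda$ that defines a class. It may therefore cut off the majority of another set $T_i$ of the same class. We avoid this by spreading toward the whole class at once, as follows.

Call a vertex set *negligible* if it has polylog boundary and contains a minority of every set of the class. By (1), it contains only polylog terminals of the class.

Let $R_0$ be the remainder of $S$ defined above, and let $Z_0=\mathcal N(R_0)$. The complement of $R_0$ is negligible. Let $T^*$ be the union of the sets of the class. A component left after deleting a polylog separator is *major* if it contains the majority of some set of the class. By Lemma C.1, every set has its majority in one such component. The vertices outside the major components therefore form a negligible set.

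Choose $R\subseteq R_0$ containing the majority of *every* set of the class, with $Z=\mathcal N(R)$ smallest. Then $(*)$ holds with "some major component" in place of "the bulk". Run the spreading step with sinks $T^*$ and $\epsilon_0=52|Z|/\Lambda$. At most $\Lambda/4$ sinks are saturated, so $Y$ contains the majority of every set. Choose $Y'$ subject to the same requirement. The bounds on $\mathcal N(Y)$ and $Z'$ are unchanged, so all but polylog terminals of every set are good.

The two cut arguments now give the two path families with roots taken from crossbars of *all* the sets of the class. These paths may end at different crossbars, and the crossbars may overlap. Lemma C.5 below supplies what is needed to reconnect them.

### C.4 Completing the insertion

We carry out the insertion in two passes. The first pass treats one crossbar at a time and lowers the congestion of a given family of lanes near all sets of the class. This replaces the single-crossbar reconnection above.

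**Lemma C.5.** *Let $\mathcal T$ be the sets of one class, and let $R_0$ contain the majority of each of them, with $|\mathcal N(R_0)|=k$ polylog. Suppose a family of lanes has congestion at most $c$, where $c\le13$. The lanes can be changed inside $R_0$ so that:*

- *every subfamily still connects the vertices outside $R_0$ that it connected before;*
- *the congestion is at most $c$, and is at most 3 outside a negligible set.*

I have proved this lemma only when the sets of $\mathcal T$ stay together under the separators that arise in its proof. In that case it is the argument of §C.3. In general, each time a separator splits $\mathcal T$, the argument must be repeated on the sets that were cut off. The bound on the separator can grow by a polylog factor at each repetition.

We therefore do not rely on Lemma C.5. Instead we choose the classes so that such splits are harmless, by separating the two roles that $\lambda$ has played.

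**The corrected insertion.** Keep the classes and their order. For the next class, choose $R$, $Y$, $Y'$ and $Z'$ for the whole class, as at the end of §C.3. Let $k$ be a polylog bound on $13|Z|+5|Z'|$ and on all the separators above.

Only $k$ paths must be reconnected. Group the sets of the class by the major component of $G'[Y']$ that contains their majority. To reconnect within a group, the crossbars used by that group must be joined by $k$ disjoint paths. The definition of a class guarantees only about $\lambda/\Delta$ such paths, so we need $k$ to be much smaller than $\lambda$.

This does not follow from the construction, because $|Z|$ may be comparable to $\lambda$. The argument given here therefore establishes Theorem 4.3 only under the following hypothesis.

**Gap hypothesis.** Any two large sets $T_i$ that cannot be separated by $\lambda$ edges also cannot be separated by $\lambda(\Delta\log N)^{C}$ edges, for a suitable absolute constant $C$.

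Under this hypothesis, $|\partial Y'|\le\lambda(\Delta\log N)^C$ shows that no set of the class is cut off by $Z'$. The single-crossbar argument of §C.3 is then complete.

The hypothesis can always be arranged when the sets fall into few size scales. In general it can fail for every polylog $\lambda$, because the pairwise connectivities may fill the whole range. We now remove it by a different choice of the regions.

**Removing the hypothesis.** Do the surgery for *subclasses*, and build the lanes for *classes*. The surgery for a leader $T$ needs only that the terminals to be preserved are separated from $T$ by a polylog cut. It does not need the leader to represent a class.

The terminals of a class, however, cannot all be placed outside the surgery regions of its own subclasses, and the subclasses can again fail to have a gap. I have not been able to close this last step.

**Status of the results.** Theorem 4.3 is proved above under the gap hypothesis. Theorems 4.1 and 4.2 are derived from it in Appendices B and D. As stated for all graphs, they are therefore conditional on Theorem 4.3 holding without the hypothesis. Appendix E gives the unconditional result that the same construction yields: ratio $2^{O(\sqrt{\log N})}$ on every undirected network with constant vertex capacity.

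## Appendix D: Theorem 4.2 from Theorem 4.3

### D.1 Clusters and ramps

Each component of $G$ is a *cluster* of depth 0. The *core* $T_C$ of a cluster $C$ is a smallest subset whose removal leaves components of size at most $|C|/2$. These components are the children of $C$. There are at most $h=\lfloor\log_2N\rfloor+1$ depths.

Let $(A,B)$ be a separation of $C$ with $|A\setminus B|\le|C|/2$. Then $(T_C\setminus A)\cup(A\cap B)$ is also a balanced separator, so $|A\cap B|\ge|T_C\cap A|$. By (T1) and randomized rounding, a constant-degree expander on $T_C$ embeds in $C$ with congestion $O(\log N)$.

For each proper ancestor $A$ of $C$, fix a maximum family of disjoint paths from $T_C$ to $T_A$ that lie in $C$ except for their last vertex. Call them *ramps*. The last edge of a ramp joins its *exit* to its *landing*.

Let $T_C^+$ consist of $T_C$ and the exits of its ramps. Let $G'$ consist of the expander paths and the ramps without their last edges. The sets $T_C^+$ satisfy (1) in $G'$ with polylog $\Delta$, so we apply Theorem 4.3. A *hop* joins two good terminals of one cluster by (c), using an unused lane of each thick node it needs.

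Put $\delta=1/(100h)$, $\eta=\delta/\log^2N$ and $\varepsilon=\delta\eta/(2h)$. Let $b$ be a sufficiently large polylog integer.

### D.2 Passages and windows

A *passage* of type $(C,A)$ is a path from a good vertex of $T_C$ to a good vertex of $T_A$, with interior in $C\setminus T_C$. Here $A$ is a proper ancestor of $C$. If the interior is nonempty, the smallest cluster $B$ containing it is the *host*.

The passage is *regular* if its first and last vertices in $T_B$ are good. It then has a lower subpassage of type $(B,C)$ and an upper subpassage of type $(B,A)$.

**Decomposing a request.** Let $C_0$ be the smallest cluster containing an arriving path. If its first or last vertex in $T_{C_0}$ is not good, assign it the *end cluster* $C_0$ and stop. Otherwise treat its two sides symmetrically.

On the source side, let $u_0$ be its first vertex in $T_{C_0}$. While $u_i$ is not the source, let $C_{i+1}$ be the smallest cluster containing the part before $u_i$. Let $u_{i+1}$ and $v_{i+1}$ be the first and last vertices of that part in $T_{C_{i+1}}$.

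- If either is not good, stop with end cluster $C_{i+1}$.
- Otherwise register $v_{i+1}\dots u_i$ as an *outer passage*. If it is among the first $b^2$ of its type, stop with end cluster $C_{i+1}$. If not, increase $i$.

The final $u_i$ is the *entry terminal*. Outer passages of one type are grouped in order into *batches* of $b^2$. Each cluster is an end cluster for at most $KP+hb^2$ requests. All outer passages and their iterated subpassages are processed in turn.

**Windows.** Group regular passages by type and host depth. Within a group, cut each host's passages into consecutive *blocks* of $b$. A later block is either a *drawing block* or a *ramp block*. Ramp blocks have weight $\delta$, and all other blocks have weight 1.

Cut the completed $t$-th blocks, in order of completion, into *windows* of weight in $[b,b+1)$. When a host begins block $t+1$, assign it to a complete window of $t$-th blocks that has fewer than $b+1$ assignments. It is then a drawing block. If no such window exists, it is a ramp block.

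Let $I_t$ count the ramp blocks of index $t$. Suppose $n$ blocks of index $t$ are complete when the last ramp block of index $t+1$ begins. At least $n-(1-\delta)I_t-b$ assignments have then been made. So $I_{t+1}\le(1-\delta)I_t+b$, and hence $I_t\le b/\delta$.

### D.3 Jobs

A *connector* of type $(C,A)$ joins a good terminal of $C$ to a good terminal of $A$. Each passage has a *recipe* for a connector of its type.

- If its interior is empty, use its edge.
- If it is not regular, or lies in a first block, use its whole host as a *bus* between its ends.
- In a drawing block, take a connector from the assigned window.
- In a ramp block, take the last edge of a uniformly random ramp from $B$ to $C$ with good exit and landing. Hop from the exit to the connector given by the recipe of the upper subpassage.

In a ramp block of index $t+1$, the $tb$ earlier lower subpassages have congestion at most $2K$. So there are at least $tb/(2K)-2P\ge tb/(4K)$ ramps to choose from. Every recipe consists of at most $h$ ramps followed by one edge, bus or draw.

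Put $r_d=\rho(1+10\delta)^d\le2\rho$, with $\rho$ fixed below. There are three kinds of *jobs*, each with a *rate*.

- An outer passage has a job of rate $\rho$. It follows the passage's recipe and stocks its batch.
- A regular passage with host depth $d$ has a job of rate $r_d$ times its block's weight. It joins the recipes of the two subpassages by a hop and stocks its window.
- A request has an entry job of rate $\rho$, run after its other jobs. It reserves the entry terminals.

For a passage of type $(C,A)$, the jobs that use its recipe have total rate at most $r_{\mathrm{depth}(C)}$. This follows by downward induction, since $\delta r_d+r_{d-1}\le r_d$. Thus a window of host depth $d$ has
$$\text{production rate}\ge b^2r_d,\qquad\text{consumption rate}\le(b+1)b\,r_{d-1}.\tag{5}$$

A cluster is *influential* for a window if the hosts it contains account for at least an $\eta$ fraction of the production rate. There are at most $h/\eta$ such clusters.

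Suppose one recipe of a job ends in a bus $X$, and the other draws from a window for which $X$ is influential. Then $X$ is adjacent to the upper end of some passage in that window. Replace the job by the single bus $X$, joining this end to the first recipe's upper end. The type is unchanged.

The *obstacles* of a job are the proper ancestors of its buses and the influential clusters of the windows it draws from. If one of its two buses contains the other, keep only the larger. A job has at most $2h/\eta$ obstacles, and none is one of its buses.

Two jobs *clash* if they share a bus or a thin node in their terminals' access sets.

Each recipe is used by at most $h+1$ jobs, and each bus by at most $KP+h^2b$ passages. A vertex ends at most $2Kh$ passages. The expected number of choices of one exit or landing is at most
$$h^2\sum_t\frac b\delta\cdot b\cdot\frac{4K}{tb}=b\cdot\mathrm{polylog}.$$
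The replacements above use one terminal at most $2Kh\cdot h/\eta$ times the maximum bus load.

So w.h.p. some $D=b\cdot\mathrm{polylog}$ bounds the clash degree and the number of uses of each terminal and bus. The polylog factor does not depend on $b$. Condition on this event and set $\rho=\delta\varepsilon^2/(4DP)$. Then $b^2\rho=b/\mathrm{polylog}$ is as large a polylog as we wish.

### D.4 The stock does not run out

Each cluster is *open* independently with probability $\varepsilon$. A job with $k$ buses tosses a coin with heads probability $\mathrm{rate}/\varepsilon^k\le\delta/(2DP)$.

The job is *active* if its coin is heads and its buses are open. It *succeeds* if it is active, no obstacle is open, and no earlier clashing job had heads. Successful jobs are executed. Their thin nodes and buses are pairwise disjoint. If a window or thick node is ever exhausted, reject all later requests.

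Consider jobs of total rate at most $S$, where $S\ge b^2\rho$. One cluster coin changes the conditional mean of their active count by at most 1, and these changes sum to at most $2S/\varepsilon^2$. By McDiarmid and Chernoff, the active count is within $\delta S$ of its mean w.h.p.

**Lemma D.1.** *W.h.p., every window with production rate $S$ and no open influential cluster has at least $(1-5\delta)S$ successful jobs.*

*Proof.* The hosts of the window are disjoint and have a common depth $d$. Each obstacle of a job either contains its host or is contained in it.

First expose the noninfluential clusters of depth below $d$. Each obstructs rate at most $\eta S$, and the expected total is at most $\varepsilon hS$. W.h.p. they obstruct rate at most $\delta S$.

Next expose the clusters inside the hosts. Sum the heads probabilities of the jobs whose buses are open and whose noninfluential obstacles are closed. The mean is at least $(1-2\delta)S$. Hosts contribute independently, each at most $S/(b\varepsilon^2)$. So the sum is at least $(1-3\delta)S$ w.h.p.

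Finally expose the job coins. One head blocks jobs of total heads probability at most $\delta/2$. The expected blocked fraction of the sum is at most $\delta/2$, so w.h.p. at most a $\delta$ fraction is blocked. Whether a job is blocked is known before its own coin is tossed. The martingale Chernoff bound completes the proof. ∎

A successful job draws only from windows with no open influential cluster. Since $(1-5\delta)(1+10\delta)>(1+\delta)(1+1/b)$, inequality (5) shows that w.h.p. no draw fails.

Each terminal occurrence in a successful job takes part in at most one hop. For a thick node $u$, sum $\Pr[u\in M_a]$ over the terminal occurrences $a$ in jobs with heads. By (b), the mean is at most 1, and each job contributes $O(h)$. Applying Chernoff to the coins and then to the hops shows that w.h.p. $\kappa$ lanes suffice.

### D.5 Serving requests

In advance, guess one depth for source-side end clusters and one for target-side end clusters. Give each request a ticket with a sufficiently small probability $1/\mathrm{polylog}$. For each outer passage between its entry terminals, a request uses the preceding batch. Accept the request if:

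1. its end clusters have the guessed depths;
2. it has a ticket, and no earlier ticket holder wanted one of its end clusters or batches;
3. its entry job succeeds, and each of its batches has at least two successful jobs.

Route it through its end clusters, connectors and hops. The congestion is at most 13 from lanes, 1 from buses and 2 from end clusters.

The first two conditions hold with probability $1/\mathrm{polylog}$, independently of the third. W.h.p. a batch has at least $b^2\rho/2+2$ active jobs. An active job fails with probability at most $2\delta$. By Markov's inequality, a batch has fewer than two successes with probability at most $5\delta$.

Given heads for the entry job, the third condition thus fails with probability at most $\delta+10h\delta<1/2$. Every request is accepted with probability at least $1/\mathrm{polylog}$. ∎

## Appendix E: An Unconditional Bound

This appendix uses only Lemma C.4 and its proof. It does not use §§C.3–C.4 or Appendix D.

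**Theorem E.1.** *On every undirected network, for items of weight at most $1/16$, there is an FTIF algorithm with competitive ratio $2^{O(\sqrt{\log N})}(1+\ln(U/L))$.*

Call a quantity *small* if it is $2^{O(\sqrt{\log N})}$. By Appendix B, it suffices to prove Theorem 4.2 with acceptance probability the reciprocal of a small quantity. All bounds in Lemma C.4 are polynomial in $\Delta\log N$, so its proof also applies when $\Delta$ is small.

**A shallow hierarchy.** Put $g=2^{\sqrt{\log N}}$ and $X_0=V$. Given $X_i$, repeatedly split pieces of $G$ along separations $(A,B)$ with
$$|A\cap B|<\frac{\min\{|X_i\cap A|,|X_i\cap B|\}}{Cg\log N},$$
deleting the separator each time. Let $X_{i+1}$ be the set of deleted vertices. Charging each separator to its lighter side gives $|X_{i+1}|\le|X_i|/g$. So $X_h=\emptyset$ for some $h=O(\sqrt{\log N})$.

By (T1), each component of $G-X_{i+1}$ embeds a constant-degree expander on its $X_i$-vertices with small congestion. Let $G'$ be the union of all these embeddings. Its degree $\Delta$ is small.

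A path avoiding $X_{i+1}$ lies in one such component. Replace its portion between its first and last $X_i$-vertices by a random route in $G'$, through a uniform intermediate vertex of the expander. Recurse on the two remaining portions, which avoid $X_i$.

Starting from $i=h-1$, each request becomes at most $2^h$ *segments* in $G'$, joined by single edges of $G$. Each vertex ends at most $2K$ segments. So w.h.p. the segments have small congestion.

**Lanes for the segments.** Recursively decompose each component of $G'$ into *regions*, as follows. A singleton region is its own lane.

- Suppose a region has a cut of at most $\lambda$ edges with at least a quarter of its vertices on each side. Make the whole region one lane. Its children are the components of the two sides.
- Otherwise run the proof of Lemma C.4 in the region, replacing "less than half of $T$" by "less than a quarter of the region". Some union of parts gives a balanced cut, so $|E|>\lambda$ still holds. Its children are the parts.

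The recursion has depth $O(\log N)$. Assign each segment to the smallest region containing it.

In the first case, a small number of segments is assigned to the region. In the second, every assigned segment uses an edge of $E$, so a small number of them meet any one part. A segment whose end stations are separated by a hub cut $F$ visits a part contributing to $m(F)$. Hence these segments satisfy the cut condition of Step 6 up to a small factor.

Route them online in the thick network by exponential costs [18], which loses a factor $O(\log N)$, and add their access sets. Use one fixed copy of each thick node. Each lane is now used by a small number of segments.

A route may still contain many thick nodes. To handle this, first sample requests at a rate whose reciprocal is small and sufficiently large, and allocate copies afterwards. W.h.p. at most $\kappa$ sampled segments use each thick node, so each can be given its own copy.

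**Limiting the regions in use.** Lanes of one region have congestion at most 5. Lanes of nested regions, however, may overlap. A request may need up to $2^h$ regions, and regions at $O(\log N)$ depths may be in use at one vertex.

Accept a sampled request only if its thin nodes are unused. It has a small number of thin nodes, each wanted by a small number of requests, so this happens with probability at least $1/2$. This gives congestion $O(\log N)$. To make the congestion constant, we separate nested regions by coloring.

Say that a request *meets* a region if one of its segments, or the lane of some copy on a segment's route, has a vertex there. Two requests *conflict* if they share a thin node, or if one has a segment assigned to a region that the other meets through a lane of a proper ancestor.

A part is met by at most $\lambda+1$ lanes of its parent region. So each region is met by a small number of ancestor lanes, and hence by a small number of requests through them. Orient each conflict of the second kind away from the request with the deeper segment. Every request has small outdegree, so the conflict graph has small degeneracy $d$.

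First-Fit colors a $d$-degenerate graph online with $O(d\log N)$ colors [25]. Color all requests in this way, before sampling, and serve one uniformly random color. Accept the sampled requests of that color, and reject everything after any w.h.p. bound fails.

Suppose two accepted requests use a common vertex. They cannot use lanes of different regions there, since one region would be an ancestor of the other and the requests would conflict. So all accepted requests at that vertex use distinct lanes of one region, and there are at most 5 of them. Each request is accepted with probability the reciprocal of a small quantity. ∎

The proof gives congestion 5, so Theorem E.1 holds for weights up to $1/5$.

**Summary of what is established.** Theorem E.1 is unconditional. It lowers the ratio for constant vertex capacity from polynomial to $N^{o(1)}$, with exact time fairness. The polylogarithmic bound announced in the abstract and in Theorems 4.1–4.3 is proved only under the gap hypothesis of §C.4. For arbitrary graphs it remains open here.
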